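\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{algorithm}[proposition]{Algorithm}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\par\medskip}
\newcommand{\bc}{{\bf c}}
\newcommand{\be}{{\bf e}}
\newcommand{\one}{{\bf 1}}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\spn}{{\rm span}}
\newcommand{\R}{{\mathbb R}}
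\newcommand{\E}{{\mathbb E}}
\newcommand{\SRn}{\mathbb{SR}^{n\times n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\BE}{\begin{equation}}
\newcommand{\EE}{\end{equation}}

\begin{document}
\title{A Spectral Condition Excluding Spurious Local Minima in Gaussian Least Squares Inverse Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least squares inverse eigenvalue problem of Chen and Chu for the span of the identity and $l$ independent Gaussian symmetric matrices of order $n$, where $n$ is large and $l\le n^2/4$. To each spectrum we attach an explicit defect $D$, which compares its gaps with those of the Hermite zeros. With high probability, simultaneously for all fully prescribed nonconstant spectra with $l\ge n+n^{0.998}+CD$, every second-order stationary point is an exact solution. If the prescribed eigenvalues are also distinct, a lift and projection method with negative curvature steps converges linearly from every starting point, with an iteration bound polynomial in $n$ and the inverse relative gap. The term $n$ and the linear dependence on $D$ cannot be improved. For $l\ge 2n$ we further show that, with high probability, the set of attainable spectra lies between the convex cones $\{D\le cl\}$ and $\{D\le Cl\log(n^2/l)\}$. This yields a convex approximation to the least squares problem with arbitrary partial data, at the price of a logarithmic factor in the number of parameters.
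\end{abstract}

\section{Introduction}\label{sec1}
In a parameterized inverse eigenvalue problem, one looks for a matrix with given eigenvalues in a given affine family. Applications range from vibration to spectroscopy; see \cite{CG05,FNO87}. Let $A_0,\ldots,A_l$ be real symmetric matrices of order $n$, let $A(\bc):=A_0+\sum_{k=1}^lc_kA_k$, and let $\la_1(\bc)\le\cdots\le\la_n(\bc)$ be the eigenvalues of $A(\bc)$. Chen and Chu \cite{CC96} introduced the following problem.

{\bf LSIEP I.} {\em For given $\la_1^*\le\cdots\le\la_m^*$ with $m\le n$, minimize
\[
f(\bc,\sigma):=\frac12\sum_{i=1}^m(\la_{\sigma_i}(\bc)-\la_i^*)^2
\]
over $\bc\in\R^l$ and indices $1\le\sigma_1<\cdots<\sigma_m\le n$.}

They also gave an equivalent smooth problem. For $m=n$ it reads as follows.

{\bf LSIEP II.} {\em Minimize $\frac12\|A(\bc)-Q\,\diag(\la^*)Q^T\|_F^2$ over $\bc\in\R^l$ and $Q$ in the orthogonal group $\co(n)$.}

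The Newton-type methods of Friedland, Nocedal and Overton \cite{FNO87} converge locally. The lift and projection (LP) method of \cite{CC96} is a descent method, which Bloor Riley, Webb and Baker \cite{BWB25} identified as a Riemannian gradient method. Yao, Bai, Jin and Zhao \cite{YBJZ18} proposed a Riemannian Gauss-Newton method, proved that its accumulation points are stationary, and derived local rates. Their tests with Gaussian matrices start from the true solution truncated to two or three decimals. None of these results says whether a stationary point reached from an arbitrary start solves the problem. Candogan, Soh and Chandrasekaran \cite{CSC19} proved that a semidefinite relaxation recovers a planted solution in a random affine space, but their guarantee covers dimensions only up to about $\log n$.

In this paper, we give a global answer for the Gaussian basis matrices of \cite{YBJZ18}. It depends on the prescribed spectrum through one number. Let $z_1<\cdots<z_n$ be the zeros of the Hermite polynomial $H_n$ for the weight $e^{-x^2}$. For a nonconstant nondecreasing $\la^*\in\R^n$ with mean $\bar\la$, put
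\BE\label{eq:mu}
s:=\|z\|/\|\la^*-\bar\la\one\|,\qquad \mu:=s(\la^*-\bar\la\one),
\EE
and define the {\em Hermite defect}
\BE\label{eq:D}
D(\la^*):=\sum_{i<j}\Big(1-\sqrt{\frac{\mu_j-\mu_i}{z_j-z_i}}\,\Big).
\EE
We set $D=0$ for constant vectors. Consider the family $\spn\{I,A_1,\ldots,A_l\}$ with independent Gaussian $A_k$, large $n$, and $l\le n^2/4$. We prove that the following statements hold with probability at least $1-e^{-cn}$, for all nonconstant spectra at once.
\begin{itemize}
\item If $m=n$ and $l\ge n+n^{0.998}+CD(\la^*)$, then every second-order stationary point of the LSIEP II is an exact solution (Theorem \ref{thm:gc}). If, in addition, the $\la_i^*$ are distinct, then a modified LP method converges linearly from every starting point, at an explicit rate (Theorem \ref{thm:rate}).
\item Conversely, every spectrum attained in the family satisfies $D\le C(n+l\log(n^2/l))$ (Theorem \ref{thm:cone}).
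\end{itemize}
Thus, within this range of dimensions, a spectrum that is attained at all with $l\ge n$ parameters has no spurious local minima with $Cl\log n$ parameters. For the Hermite zeros, the problem passes from unsolvable to free of spurious local minima at $l=(1+o(1))n$. Partial data are treated in Corollary \ref{cor:ls}. Theorems \ref{thm:gc} and \ref{thm:rate} also cover affine families with a small offset. They do not cover the overdetermined case $l<m$ that is tested in \cite{YBJZ18}.

The closest algorithmic result known to us is that of Montanari and Subag \cite{MS24}, who solve slightly underdetermined systems of independent Gaussian polynomial equations by Hessian descent. We follow them in taking steps proportional to the square root of the residual. Their analysis does not apply here, because eigenvalues are dependent, non-Gaussian and nonsmooth functions of $\bc$. That extra parameters can remove spurious stationary points is familiar from semidefinite programming \cite{BVB20}. Our converse uses the large deviation and covering argument of projection pursuit \cite{BKN18,MZ22}, which is the analogous problem for diagonal matrices. Lemma \ref{lem:gauss} is inspired by the dual form of ellipsoid fitting \cite{BMMP23,MW26}, although no result of those papers is used. The main new ingredient is a certificate of negative curvature built from Stieltjes' electrostatic description of the Hermite zeros.

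We use the following notation. The space $\SRn$ of real symmetric matrices carries the Frobenius inner product. The Euclidean, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The vector of ones is $\one$, and $\be_i$ is the $i$-th coordinate vector. The letter $\al$ denotes one of the $N:=n(n-1)/2$ pairs $(i,j)$ with $i<j$. Define $\Delta:\R^n\to\R^N$ by $(\Delta u)_\al:=u_j-u_i$, so that $\Delta^T\Delta=nI-\one\one^T$. Products, quotients and inequalities in $\R^N$ are entrywise. For $p\ge0$ we write $\Psi(p):=\sum_\al(\sqrt{p_\al}-1)^2$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $n$ exceeds a sufficiently large absolute constant $n_0$.

Section \ref{sec2} describes the model and the method. Section \ref{sec3} contains the convergence and solvability theorems. Examples, including those that show sharpness, are given in section \ref{sec4}, and section \ref{sec5} concludes.

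\section{Lift and projection method with negative curvature}\label{sec2}
In this section, we fix the model, record the basic properties of the defect, and state the method. Let $A_0\in\SRn$ be fixed. For $1\le k\le l$, let $A_k=(B_k+B_k^T)/2$, where all entries of all $B_k$ are independent standard normal variables. Each $A_k$ is then a standard Gaussian vector in $\SRn$. Put
\[
G(v):=\sum_{k=1}^lv_kA_k,\qquad v\in\R^l.
\]
Let $\cl$ be either $G(\R^l)$ or $G(\R^l)+\R I$. In the second case we say that the family has a {\em shift}. Let $\ca:=A_0+\cl$, and let $P$ be the orthogonal projection onto $\cl$. We write the LSIEP II as
\BE\label{eq:h}
\min\ h(X,Q):=\frac12\|X-Q\,\diag(\la^*)Q^T\|_F^2,\qquad (X,Q)\in\ca\times\co(n).
\EE

Let $b:=\Delta z$. Stieltjes' identity $\sum_{j\ne i}(z_i-z_j)^{-1}=z_i$ \cite[\S6.7]{S75} says that
\BE\label{eq:st}
\Delta^T(1/b)=z,\qquad\mbox{and hence}\qquad \|z\|^2=N.
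\EE
For nondecreasing $\la\in\R^n$, define
\BE\label{eq:E}
\ce(\la):=\Psi(\Delta\la/b)+\frac12\|\la-z\|^2
=\frac12\|\la\|^2+\frac32N-2\sum_\al\sqrt{(\Delta\la)_\al/b_\al}.
\EE
The second equality follows from (\ref{eq:st}).

\begin{lemma}\label{lem:D}
With $\mu$ as in {\rm(\ref{eq:mu})}, we have $\ce(\mu)=2D(\la^*)$ and $0\le D(\la^*)\le\ce(\la^*)$. For every $u\ge0$, the set
\[
\ck(u):=\{\la\in\R^n\ |\ \la_1\le\cdots\le\la_n,\ D(\la)\le u\}
\]
is a closed convex cone.
\end{lemma}
\begin{proof}
Let $r=1/s$ and $D=D(\la^*)\le N$. By (\ref{eq:E}), $\ce(\mu)=2D$ and $\ce(\la^*)\ge N(r^2+3)/2-2\sqrt r\,(N-D)$. Since $2\sqrt r\le(r^2+3)/2$, the last expression is at least $D$. For $u\ge N$ the condition $D\le u$ is void. For $u<N$ it is equivalent to
\[
\Big(\sum_\al\sqrt{(\Delta\la)_\al/b_\al}\Big)^2\ge (N-u)^2N^{-1/2}\|\la-\bar\la\one\|.
\]
Both sides are continuous and positively homogeneous. The left side is concave and the right side is convex.
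\end{proof}

In the next definition, $C_0$ is a large absolute constant, which is fixed in section \ref{sec:proof}.

\begin{definition}\label{def:adm}
A nonconstant nondecreasing $\la^*\in\R^n$ is {\em admissible} if there is a matrix $B\in s(\ca-\bar\la I)$ such that $\tr(B)=0$, $\|B\|_2\le\sqrt n/25$, and
\BE\label{eq:adm}
l\ge n+n^{0.998}+C_0\big(D(\la^*)+\|B\|_F^2\big).
\EE
\end{definition}

If $A_0=0$ and the family has a shift, one may take $B=0$. The change of variables $X\mapsto s(X-\bar\la I)$ replaces $\la^*$ by $\mu$ and $\ca$ by $B+\cl$, and it multiplies $h$ by $s^2$. We call the result the {\em normalized problem}.

Suppose that $X=Q\,\diag(\la)Q^T$ and $Y=Q\,\diag(\mu)Q^T$. Put
\[
H:=X-Y,\qquad a:=\Delta\mu,\qquad x:=\Delta\la.
\]
For a symmetric or skew-symmetric matrix $V$, write $V_\al:=\sqrt2\,(Q^TVQ)_{ij}$. For $V\in\cl$ and skew-symmetric $\Omega$, the second derivative of $h$ along the geodesic $(X+\theta V,e^{\theta\Omega}Q)$ at $\theta=0$ is
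\begin{eqnarray}
q(V,\Omega)&=&\|V-[\Omega,Y]\|_F^2+\ip{[\Omega,H]}{[\Omega,Y]}\nonumber\\
&=&\|V\|_F^2-2\sum_\al a_\al V_\al\Omega_\al+\sum_\al a_\al x_\al\Omega_\al^2.\label{eq:q}
\end{eqnarray}

Let $\rho(X):=\|\la(X)-\mu\|$, where $\la(X)$ is the ordered spectrum of $X$. By the Hoffman-Wielandt inequality, $\rho(X)$ is the distance from $X$ to the symmetric matrices with spectrum $\mu$. The method for the normalized problem is as follows.

\begin{algorithm}\label{alg}
{\rm (An LP method with negative curvature steps)}
\begin{description}
\item[Step 0.] Choose any $X_0$ in the family and let $k:=0$.
\item[Step 1.] Compute $X_k=Q\,\diag(\la(X_k))Q^T$ and form $Y$ and $H$. Stop if $H=0$. Otherwise take the LP point $X_k-PH$ as a trial point.
\item[Step 2.] Compute the least eigenvalue $q_{\min}$ of the form {\rm(\ref{eq:q})} and an eigenvector $(V,\Omega)$ with $\|V\|_F^2+\|\Omega\|_F^2=1$. If $q_{\min}<0$, add the trial points $X_k\pm\theta V$, where
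\[
\theta:=\kappa n^{-2}\rho(X_k)^{1/2},\qquad \kappa:=\min\{1,-q_{\min}/\rho(X_k)\}.
\]
\item[Step 3.] Let $X_{k+1}$ be a trial point with the least value of $\rho$. Increase $k$ by one and return to {\rm\bf Step 1}.
\end{description}
\end{algorithm}

Each iteration consists of linear algebra and symmetric eigenvalue problems of order $O(n^2)$. We assume that these are solved exactly.

\section{Convergence Analysis}\label{sec3}
In this section, we first derive the global convergence and the convergence rate from one proposition on negative curvature. We then prove that proposition and turn to solvability.

\subsection{Global convergence}
A point is called {\em second-order stationary} if the Riemannian gradient of $h$ vanishes there and the Riemannian Hessian is positive semidefinite. Our main result is the following.

\begin{theorem}\label{thm:gc}
Let $n\ge n_0$ and $l\le n^2/4$. With probability at least $1-e^{-cl}$, the following holds simultaneously for all admissible $\la^*$: every second-order stationary point of Problem {\rm(\ref{eq:h})} satisfies $h=0$. In particular, $\ca$ contains a matrix with spectrum $\la^*$, and every local minimizer of the LSIEP I with $m=n$ is an exact solution.
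\end{theorem}

The spectrum $\la^*$ may have multiple entries and may depend on $A_1,\ldots,A_l$. The theorem rests on the following statement about the normalized problem.

\begin{proposition}\label{prop:key}
Let $n\ge n_0$ and $l\le n^2/4$. With probability at least $1-e^{-cl}$, the following holds for all admissible $\la^*$ and all $X=Q\,\diag(\la)Q^T\in B+\cl$ with $\la$ nondecreasing. If
\[
0<\|H\|_F\le2n\qquad\mbox{and}\qquad\|PH\|_F\le n^{-4}\|H\|_F,
\]
then $q(V,\Omega)<0$ for some $V\in\cl$ and skew-symmetric $\Omega$. If moreover $\min_\al a_\al\ge\tau$ with $0<\tau\le1$, then the least eigenvalue of $q$ is at most $-\tau^2n^{-7}\|H\|_F$.
\end{proposition}

\noindent{\bf Proof of Theorem \ref{thm:gc}:}
At a stationary point, $PH=0$ and $[X,Y]=0$. Choose a common eigenbasis in which $Y$ is $\diag(\mu)$ and the eigenvalues of $X$ are ordered within each eigenspace of $Y$. By (\ref{eq:q}), the condition $q(0,\Omega)\ge0$ gives $x_\al\ge0$ whenever $a_\al>0$. Hence $\la$ is nondecreasing. Since $X$ is the projection of $Y$ onto $B+\cl$, we have $\|H\|_F\le\|B-Y\|_F\le2n$. Proposition \ref{prop:key} now forces $H=0$.

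A solution exists because $h$ has compact sublevel sets. Finally, a local minimizer of $\rho$, together with an ordered eigenbasis, is a local minimizer of $h$.
\hfill$\Box$

\subsection{Convergence rate}
The quantitative part of Proposition \ref{prop:key} gives a rate that does not depend on the starting point.

\begin{theorem}\label{thm:rate}
Let $n\ge n_0$ and $l\le n^2/4$, and suppose that the event of Proposition {\rm\ref{prop:key}} occurs. Let $\la^*$ be admissible with $\mu_{i+1}-\mu_i\ge\tau$ for all $i$, where $0<\tau\le1$. Then, for every $X_0$, Algorithm {\rm\ref{alg}} stops at or converges to a matrix with spectrum $\mu$, and
\[
\rho(X_{k+1})^2\le4n^2\,(1-\tau^6n^{-26})^k,\qquad k\ge0.
\]
\end{theorem}
\begin{proof}
The LP point is the projection of $Y$ onto $B+\cl$. Hence $\rho(X_1)\le\|B-Y\|_F\le2n$ and $\rho(X_{k+1})^2\le\rho(X_k)^2-\|PH\|_F^2$. Let $k\ge1$ and $\rho:=\rho(X_k)=\|H\|_F$. If $\|PH\|_F>n^{-4}\rho$, then $\rho^2$ is reduced by the factor $1-n^{-8}$.

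Otherwise $\kappa\ge\tau^2n^{-7}$ by Proposition \ref{prop:key}. Expand
\[
X_k+\theta V-e^{\theta\Omega}Ye^{-\theta\Omega}=H+\theta H_1+R_2,\qquad R_2=\tfrac12\theta^2H_2+R_3.
\]
Since $\|Y\|_F\le n$, we have $\|H_2\|_F\le4n$, $\|R_2\|_F\le2n\theta^2$ and $\|R_3\|_F\le\frac32n\theta^3$. Also $\|H_1\|_F^2+\ip{H}{H_2}=q_{\min}\le-\kappa\rho$, so $\|H_1\|_F^2\le4n\rho$. Choose the sign of $(V,\Omega)$ so that $\ip{H}{H_1}\le0$. Using $\rho\le2n$, we obtain
\[
\rho(X_{k+1})^2\le\rho^2-\kappa\rho\theta^2+13n^{3/2}\rho^{1/2}\theta^3+4n^2\theta^4\le\Big(1-\frac{\kappa^3}{2n^4}\Big)\rho^2.
\]
This proves the estimate. The step lengths are at most $\max\{\rho,\rho^{1/2}\}$ and are therefore summable.
\end{proof}

If $\mu$ has multiple or very close entries, apply the algorithm to the normalization of $\mu+\varepsilon z/n$, where $0<\varepsilon<1$. This vector lies within $2\varepsilon$ of $\mu$, has gaps at least $\varepsilon n^{-3/2}$, and has no larger defect by Lemma \ref{lem:D}. So every admissible spectrum is reached within $3\varepsilon$ after a number of iterations polynomial in $n$ and $1/\varepsilon$.

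\subsection{Equilibrium weights}
Identity (\ref{eq:st}) says that the repulsive forces $1/b_\al$ hold the Hermite zeros in equilibrium. We need nonnegative forces that do the same for $\mu$ and that vanish on a given small set of pairs. Put
\[
t:=\lceil n^{1/200}\rceil .
\]

The function $e^{-x^2/2}H_n(x)$ solves $u''+\omega^2u=0$ with $\omega(x)^2=2n+1-x^2$, and all its zeros lie where $\omega^2>0$ \cite[\S6.31]{S75}. By Sturm's comparison theorem, an interval of length $L$ on which $\omega\ge\omega_0>0$ contains at least $\lfloor L\omega_0/\pi\rfloor$ zeros, and
\BE\label{eq:sturm}
\frac{\pi(j-i)}{\max_{[z_i,z_j]}\omega}\le b_{ij}\le\frac{\pi(j-i)}{\min_{[z_i,z_j]}\omega},\qquad
\frac{2(j-i)}{\sqrt n}\le b_{ij}\le3\sqrt n.
\EE
By (\ref{eq:st}) and symmetry, fewer than $n/4$ zeros exceed $\sqrt n$.

\begin{lemma}\label{lem:route}
Let $S$ be a set of at most $t$ pairs. There is $F^0\in\R^N$ that vanishes on $S$, satisfies $\frac12\le bF^0\le\frac32$ off $S$, and equals $1/b$ on all but $n^{4/5}$ pairs, such that $\|\Delta^TF^0-z\|\le n^{2/5}$.
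\end{lemma}
\begin{proof}
Write $\omega_i=\omega(z_i)$ and $b_{ji}=b_{ij}$. We first note that
\BE\label{eq:invb}
1/b_{ij}\le\omega_i/|i-j|+n^{1/6}.
\EE
This is clear if $b_{ij}\ge n^{-1/6}$. Otherwise $\omega\le\omega_i+2n^{1/6}$ between $z_i$ and $z_j$, and (\ref{eq:sturm}) applies.

Let $U$ be the set of the at most $2t$ indices that occur in $S$. Start from $1/b$ and set its entries on $S$ to zero. By (\ref{eq:invb}), the image under $\Delta^T$ changes at $i\in U$ by at most
\[
2\omega_i(1+\log t)+tn^{1/6}\le\omega_i(\log n)/50+tn^{1/6}.
\]
It does not change elsewhere.

For $i\in U$ with $z_i\le0$, let $K_i$ consist of the indices $k\notin U$ with $n^{1/4}\le k-i\le n^{1/2}$. For $z_i>0$, use $i-k$ in place of $k-i$. Between $z_i$ and $z_k$ we have $\omega\ge\min\{\omega_i,\sqrt{n+1}\}\ge\omega_i/\sqrt2$. Thus
\[
\sum_{k\in K_i}\frac1{b_{ik}}\ge\frac{\omega_i}5\sum_{k\in K_i}\frac1{|i-k|}\ge\frac{\omega_i\log n}{25}.
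\]
We can therefore multiply the entries joining $i$ to $K_i$ by a common factor in $[\frac12,\frac32]$ so that the remaining change at $i$ is at most $tn^{1/6}$. These sets of entries are disjoint from each other and from $S$.

By (\ref{eq:sturm}), each such modification changes the coordinates outside $U$ by a vector of norm at most $(\sum_{d\ge n^{1/4}}n/d^2)^{1/2}\le2n^{3/8}$. The total error is at most $2t(tn^{1/6}+2n^{3/8})\le n^{2/5}$. At most $t+2t\sqrt n\le n^{4/5}$ entries were modified.
\end{proof}

Let $D=D(\mu)$, and define
\BE\label{eq:Z}
\tilde a:=\max\{a,b/4\},\qquad Z:=\{\al\ |\ a_\al<b_\al/4\}.
\EE
Lemma \ref{lem:D} gives $\Psi(a/b)\le2D$, $\|\mu-z\|^2\le4D$ and $|Z|\le8D$.

\begin{lemma}\label{lem:eq}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $D\le\varepsilon_0n^2$, let $S$ be a set of at most $t$ pairs, and let $g\perp\one$ satisfy $\|g\|_\infty\le\sqrt n/20$. Then there is $F\ge0$, vanishing on $S$, such that
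\[
\Delta^TF=\mu-g,\qquad\Psi(\tilde aF)\le C\big(D+\|g\|^2+n^{4/5}\big).
\]
\end{lemma}
\begin{proof}
We claim that $a-b\ge-\sqrt n/20$. Suppose that this fails at $(i,j)$, and consider the two subintervals of length $\sqrt n/80$ at the ends of $[z_i,z_j]$. On the middle third of each we have $\omega\ge c\sqrt n$, so each contains at least $cn$ zeros. If $z_k$ lies in the first and $z_{k'}$ in the second, then $a_{kk'}\le a_{ij}\le b_{kk'}-\sqrt n/40$. Hence $cn^3\le\|a-b\|^2\le4nD$, which is false for small $\varepsilon_0$.

Take $F^0$ from Lemma \ref{lem:route} and let $e:=\mu-g-\Delta^TF^0$. Then $e\perp\one$ and
\[
\|e\|\le2\sqrt D+\|g\|+n^{2/5}\le n.
\]
Let $L_S$ be the Laplacian of the graph with edge set $S$, so that $\|L_S\|_2\le2t$. Put $\phi:=(nI-L_S)^{-1}e$. Then $\phi\perp\one$ and $\|\phi\|\le2\|e\|/n\le2$. Define $F:=F^0+\Delta\phi$ off $S$ and $F:=0$ on $S$. We have
\[
\Delta^TF=\Delta^TF^0+(nI-L_S)\phi=\mu-g.
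\]
Moreover,
\[
n\Delta\phi=\Delta e+\Delta L_S\phi\ge(a-b)-\sqrt n/10-2n^{2/5}-8t\ge-\sqrt n/6.
\]
Since $F^0\ge1/(6\sqrt n)$ off $S$, it follows that $F\ge0$.

To bound $\Psi(\tilde aF)$, let $\chi(r):=\min\{r^2,|r|\}$. For $p\ge0$ and real $r,r'$,
\BE\label{eq:chi}
(\sqrt p-1)^2\le\chi(p-1)\le6(\sqrt p-1)^2,\qquad\chi(r+r')\le4\chi(r)+4\chi(r').
\EE
Where $F^0_\al=1/b_\al$, we have $\chi(\tilde a_\al F^0_\al-1)\le\chi(a_\al/b_\al-1)$. On the other pairs, this quantity is at most $C+C(\sqrt{a_\al/b_\al}-1)^2$. Its sum is therefore at most $C(D+n^{4/5})$. Since $\tilde a\le b+|a-b|$, we also have
\[
\sum_\al\chi\big(\tilde a_\al(\Delta\phi)_\al\big)\le4\|b\,\Delta\phi\|^2+4\|a-b\|\,\|\Delta\phi\|\le C\|e\|^2+C\sqrt D\,\|e\|.
\]
Combining the two bounds by (\ref{eq:chi}) completes the proof.
\end{proof}

\subsection{Gaussian estimates}
We use the following standard facts about Gaussian vectors and matrices with independent standard normal entries.
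\begin{description}
\item[(G1)] If a closed set has probability at least $1/2$, then the distance to it exceeds $r$ with probability at most $e^{-r^2/2}$. Also, ${\rm Var}\,\varphi\le\E\|\nabla\varphi\|^2$ for locally Lipschitz $\varphi$ \cite{BLM13}.
\item[(G2)] The singular values of a $j\times k$ matrix with $j\le k$ lie in $[\sqrt k-\sqrt j-r,\sqrt k+\sqrt j+r]$ with probability at least $1-2e^{-r^2/2}$ \cite[Theorem II.13]{DS01}.
\item[(G3)] For independent $\gamma_\al\in\R^k$, we have $\E\|\sum_\al u_\al(\gamma_\al\gamma_\al^T-I)\|_2\le C(\sqrt k\|u\|+k\|u\|_\infty)$. This is Bernstein's inequality applied on a $1/4$-net of the unit sphere \cite[Chapters 2 and 4]{V18}.
\item[(G4)] On polynomials of bounded degree, any two $L^p$ norms with $0<p<\infty$ are equivalent, with constants independent of the dimension \cite{J97}.
\end{description}

The next lemma is the main probabilistic tool. Giving up $t$ coordinates brings a factor $t$ into the exponent, which will pay for a union bound over the whole family.

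\begin{lemma}\label{lem:gauss}
There is an absolute constant $\delta>0$ with the following property. Let $1\le t\le\delta k$, let $w\in\R^M$, and let $\Gamma$ be an $M\times k$ standard Gaussian matrix. There is a set $S$ of at most $t$ indices, depending only on $w$ and $t$, such that the following holds with probability at least $1-e^{-\delta tk}$. Every subspace of $\R^k$ of codimension at most $\delta t$ contains a unit vector $v$ with
\[
\sum_\al w_\al(\Gamma v)_\al^2\le\ip wp
\]
for all $p\ge0$ that vanish on $S$ and satisfy $\Psi(p)\le\delta k$.
\end{lemma}
\begin{proof}
Let $S$ index the $t$ most negative entries of $w$, and let $\theta_-$ be the least of their absolute values. If there are fewer than $t$ negative entries, let $S$ index all of them and put $\theta_-=0$. Define $T$ and $\theta_+$ in the same way from the $\lfloor k/2\rfloor$ largest positive entries. Let $u$ equal $-\theta_-$ on $S$, zero on $T$, and $w$ elsewhere. Put
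\[
\vartheta:=\sqrt k\,\|u\|+k\theta_-+k\theta_+.
\]

Condition on the rows indexed by $T$, and restrict to a subspace of dimension $k':=\lceil k/2\rceil$ on which they vanish. There the form with weights $w$ is at most the form with weights $u$, and the other rows are still standard Gaussian. We may thus regard $\Gamma$ as having rows $\gamma_\al\in\R^{k'}$ and study $W(\Gamma):=\Gamma^T\diag(u)\Gamma$. Let $\ell(\Gamma)$ be the mean of its $t$ smallest eigenvalues. Let
\[
W_0:=\sum_\al u_\al\big(\gamma_\al\gamma_\al^T-\|\gamma_\al\|^2I/k'\big)
\]
be its traceless part, and let $\Phi\ge0$ be the mean of the $t$ largest eigenvalues of $-W_0$. Then $\E\ell=\sum_\al u_\al-\E\Phi$.

We first show that
\BE\label{eq:Phi}
\E\Phi+k\theta_+\ge c\vartheta.
\EE
We may assume $\vartheta>0$. The function $\Phi$ is convex in $W_0$, whose summands are independent and centered. By Jensen's inequality we may keep only the summands in $S$. This gives $\E\Phi\ge\theta_-(k'-t)\ge k\theta_-/4$.

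Next, the partial sums of the decreasingly ordered eigenvalues of $-W_0$ form a concave sequence. It vanishes at $0$ and $k'$ and has maximum $\|W_0\|_*/2$. Since $t\le k'/2$, we get $\Phi\ge\|W_0\|_*/(2k)$. Now $\E\|W_0\|_F^2=(k'+2)(k'-1)\|u\|^2$. By (G4), the Cauchy-Schwarz inequality and (G3),
\[
ck^2\|u\|^2\le(\E\|W_0\|_F)^2\le\E\|W_0\|_*\;\E\|W_0\|_2\le Ck\vartheta\,\E\Phi.
\]
One of the three terms of $\vartheta$ is at least $\vartheta/3$, and in each case (\ref{eq:Phi}) follows.

We turn to concentration. When $\Gamma$ is replaced by $\Gamma+\Xi$, the mean of the form $W$ over an orthonormal system of $j$ vectors changes by at most
\BE\label{eq:pert}
2\|\diag(u)\Gamma\|_2\,\|\Xi\|_F/\sqrt j+\|u\|_\infty\|\Xi\|_F^2/j.
\EE
Applying (G3) to the weights $u_\al^2$ gives $\E\|\diag(u)\Gamma\|_2^2\le C\vartheta^2/k$. Hence ${\rm Var}\,\ell\le C\vartheta^2/(tk)\le C\delta\vartheta^2$ by (G1). The set of matrices $\Gamma'$ with
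\[
\ell(\Gamma')\le\E\ell+C\sqrt\delta\,\vartheta,\qquad\|\diag(u)\Gamma'\|_2\le C\vartheta/\sqrt k,\qquad\|W_0(\Gamma')\|_2\le C\vartheta
\]
therefore has probability at least $1/2$. By (G1), with probability at least $1-e^{-\delta tk}$ we can write $\Gamma=\Gamma'+\Xi$ with such a $\Gamma'$ and $\|\Xi\|_F^2\le2\delta tk$.

A subspace of codimension at most $\delta t$ meets the span of the $t$ lowest eigenvectors of $W(\Gamma')$ in dimension $j\ge(1-\delta)t$. Any two Rayleigh quotients of $W(\Gamma')$ differ by at most $C\vartheta$. So the mean of $W(\Gamma')$ over an orthonormal basis of the intersection is at most $\ell(\Gamma')+C\delta\vartheta$. By (\ref{eq:pert}), one of the basis vectors satisfies
\BE\label{eq:up}
v^TW(\Gamma)v\le\sum_\al u_\al-\E\Phi+C\sqrt\delta\,\vartheta.
\EE

Finally, write $p=(1+\zeta)^2$ with $\|\zeta\|^2\le\delta k$. Since $p_\al\ge\frac12-\zeta_\al^2$, the indices in $T$ contribute at least $k\theta_+/5$ to $\ip wp$. The indices in $S$ contribute zero. The others contribute at least $\sum_\al u_\al-2\|u\|\sqrt{\delta k}-\theta_-\delta k$. Thus
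\[
\ip wp\ge\sum_\al u_\al+k\theta_+/5-3\sqrt\delta\,\vartheta.
\]
By (\ref{eq:Phi}), this is at least the right side of (\ref{eq:up}) when $\delta$ is small.
\end{proof}

\begin{lemma}\label{lem:sv}
Let $J$ be a $j\times(j+k)$ standard Gaussian matrix, where $j+k\le l$ and $k\ge8\sqrt l$. For $r>0$, the probability that more than $r$ of its $j$ singular values are below $1$ is at most $\exp(-rk^2/(128\,l))$.
\end{lemma}
\begin{proof}
Let $\eta:=k/(4\sqrt l)\ge2$. By (G2), the matrices with least singular value at least $\eta$ form a set of probability at least $1/2$. By the Hoffman-Wielandt inequality for singular values, a matrix with more than $r$ singular values below $1$ has distance at least $\sqrt r\,\eta/2$ from this set. Now apply (G1).
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}\label{sec:proof}
We may assume $l\ge n+n^{0.998}$, since otherwise no spectrum is admissible. The first two steps construct an event that does not depend on $\la^*$. The other steps are deterministic.

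\medskip
{\bf Step 1. Two uniform bounds.} By (G2) and $l\le n^2/4$, with probability at least $1-e^{-cl}$ we have
\BE\label{eq:G}
\frac n{10}\|v\|\le{\rm dist}\big(G(v),\spn\{I,A_0\}\big)\le\|G(v)\|_F\le2n\|v\|,\qquad\|G^*(I)\|\ge\frac{\sqrt{nl}}2
\EE
for all $v$. In particular, $\|PE\|_F\ge\|G^*(E)\|/(2n)$ for every $E\in\SRn$.

Let $E_\al(Q):=Q(\be_i\be_j^T+\be_j\be_i^T)Q^T/\sqrt2$. Outside a further event of probability at most $e^{-n^2}$,
\BE\label{eq:few}
\#\{\al\ |\ \|G^*(E_\al(Q))\|\le1/n\}<5n\qquad\mbox{for all }Q\in\co(n).
\EE
Indeed, $\co(n)$ has an $n^{-3}$-net in the spectral norm with at most $(3n^3)^{n^2}$ points. Under (\ref{eq:G}), a violation of (\ref{eq:few}) yields a net point and $5n$ pairs for which the norm is at most $2/n$. For a fixed net point, the vectors $G^*(E_\al)$ are independent standard Gaussian vectors in $\R^l$. The probability is thus at most $(3n^3)^{n^2}n^{10n}(2/n)^{5nl}\le e^{-n^2}$.

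\medskip
{\bf Step 2. A union bound.} We fix three deterministic sets, each with at most $n^{Cl}$ elements.
\begin{itemize}
\item[(a)] An $n^{-22}$-net of the pairs $(X^0,\bc')$ with $X^0\in\spn\{I,A_0\}$, $\|X^0\|_F\le63n$ and $\|\bc'\|\le30$. By (\ref{eq:G}), every $X\in\spn\{I,A_0\}+G(\R^l)$ with $\|X\|_F\le3n$ lies within $n^{-20}$ of one of the matrices $X':=X^0+G(\bc')$.
\item[(b)] An $n^{-10}$-net, in the Frobenius norm, of the orthogonal matrices that lie within $2n^{-12}$ of a matrix with at most $13l$ nonzero entries. To obtain it, choose the positions of these entries, round their values to multiples of $n^{-12}$, and keep one orthogonal matrix for each outcome.
\item[(c)] All pairs $(Z',\hat w)$ of the following kind. The set $Z'$ contains at most $(l-n)/4$ index pairs. The vector $\hat w$ belongs to an $n^{-10}$-net, in the maximum norm, of the vectors $\Delta u/\max\{\Delta\nu,b/4\}$ restricted to the complement of $Z'$, where $\|u\|\le1$ and $\|\nu\|\le n$. These vectors depend on $2n$ parameters with Lipschitz constant $O(n)$, so the net needs only $n^{Cn}$ points.
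\end{itemize}

Fix $(X^0,\bc')$, $\hat O$ and $(Z',\hat w)$ from these three sets. Let $Q'$ be an ordered eigenbasis of $X'$, chosen measurably, and put $\hat Q:=Q'\hat O$. Fix a hyperplane $\Pi\subset\R^l$ orthogonal to $\bc'$. The restriction of $G$ to $\Pi$ is independent of $G(\bc')$, and hence of $\hat Q$.

Let $\hat J$ map $v\in\Pi$ to the diagonal of $\hat Q^TG(v)\hat Q$ and the numbers $\ip{E_\al(\hat Q)}{G(v)}$ with $\al\in Z'$. It is a standard Gaussian matrix. Its kernel almost surely has dimension
\[
k:=l-1-n-|Z'|\ge(l-n)/2\ge l\,n^{-0.002}/4.
\]
Given $\hat Q$ and $\hat J$, the functionals $\ip{E_\al(\hat Q)}{G(\cdot)}$ with $\al\notin Z'$ are independent and standard Gaussian on $\ker\hat J$. We require that Lemma \ref{lem:gauss} holds for them with the weights $\hat w$, and that $\hat J$ has at most $\delta t$ singular values below $1$. By Lemmas \ref{lem:gauss} and \ref{lem:sv}, this fails with probability at most $2\exp(-cl\,n^{0.001})$. There are $n^{Cl}$ choices, so with probability at least $1-e^{-l}$ it holds for all of them.

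\medskip
{\bf Step 3. Nearly multiple eigenvalues.} Let $\la^*$, $B$, $X$ and $Q$ be as in the proposition, and recall (\ref{eq:Z}). For large $C_0$, condition (\ref{eq:adm}) gives $D\le\varepsilon_0n^2$, $|Z|\le(l-n)/4$ and $\|B\|_F\le n$. Also $\|X\|_F\le3n$.

Suppose that some $\al\notin Z$ satisfies $x_\al\le n^{-7}$ and $\|G^*(E_\al(Q))\|>1/n$. Let $V$ be the unit vector in the direction of $PE_\al(Q)$. Then $V_\al\ge1/(2n^2)$, and $a_\al\ge1/(2\sqrt n)$ by (\ref{eq:sturm}). Let $\Omega$ have the single nonzero coordinate $\Omega_\al=1/(a_\al V_\al)\le4n^{5/2}$. By (\ref{eq:q}),
\[
q(V,\Omega)=-1+x_\al/(a_\al V_\al^2)\le-1/2.
\]
Since $\|V\|_F^2+\|\Omega\|_F^2\le17n^5$ and $\|H\|_F\le2n$, both assertions follow in this case.

In the remaining case, (\ref{eq:few}) shows that at most $5n+|Z|\le6l$ pairs have $x_\al\le n^{-7}$. Choose $X'=Q'\diag(\la')Q'^T$ from (a) within $n^{-20}$ of $X$, and let $O:=Q'^TQ$. Then
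\[
\diag(\la')O-O\,\diag(\la)=Q'^T(X'-X)Q,\qquad\|\la'-\la\|\le n^{-20}.
\]
Hence $|\la_i-\la_j|\,|O_{ij}|\le2n^{-20}$, and all but $13l$ entries of $O$ have modulus at most $2n^{-13}$. By (b), one of the matrices $\hat Q$ satisfies $\|Q-\hat Q\|_F\le n^{-10}$.

\medskip
{\bf Step 4. The certificate.} Let $y:=\la-\mu$, with mean $\bar y$, and let $y^\circ:=y-\bar y\one$. By (\ref{eq:G}), $\|PI\|_F\ge1/4$. Hence $|\bar y|/4\le\|PH\|_F+\|y^\circ\|$. As $\|H\|_F\le\sqrt n\,|\bar y|+\|y^\circ\|$, we obtain
\BE\label{eq:y}
\|y^\circ\|\ge\|H\|_F/(6\sqrt n).
\EE
Put
\[
u:=y^\circ/\|y^\circ\|,\qquad Z':=\{\al\in Z\ |\ (\Delta u)_\al\ge0\},\qquad w_\al:=(\Delta u)_\al/\tilde a_\al\quad(\al\notin Z').
\]
Choose $\hat w$ from (c) within $n^{-10}$ of $w$, and let $S$ be the set that Lemma \ref{lem:gauss} assigns to $\hat w$.

Let $d$ be the diagonal of $Q^TBQ$. Then $d\perp\one$, $\|d\|_\infty\le\sqrt n/25$ and $\|d\|\le\|B\|_F$. Apply Lemma \ref{lem:eq} with $g=d+u$, and let $p:=\tilde aF$. We now fix $C_0$ so large that (\ref{eq:adm}) also implies
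\[
\Psi(p)\le C\big(D+\|B\|_F^2+n^{4/5}\big)\le\delta(l-n)/2\le\delta k.
\]
Because $X-B\in\cl$,
\[
\ip{\mu-d}{y^\circ}=\ip{Y-B}H=\ip{X-B}{PH}-\|H\|_F^2\le4n^{-3}\|H\|_F.
\]
Together with (\ref{eq:y}), this gives
\BE\label{eq:cert}
\sum_{\al\notin Z'}w_\al p_\al\le\ip F{\Delta u}=\ip{\mu-d}u-1\le-3/4.
\EE

\medskip
{\bf Step 5. The direction.} Define $J$ on $\Pi$ like $\hat J$, with $Q$ in place of $\hat Q$. Then $\|J-\hat J\|_2\le4n^{-9}$, so $J$ has at most $\delta t$ singular values in $(0,1/2)$. By Step 2, there is a unit vector $\hat v\in\ker\hat J$, orthogonal to the corresponding right singular vectors, such that
\[
\sum_{\al\notin Z'}\hat w_\al\ip{E_\al(\hat Q)}{G(\hat v)}^2\le\sum_{\al\notin Z'}\hat w_\al p_\al .
\]
Let $v$ be the projection of $\hat v$ onto $\ker J$, and let $V:=G(v)$. We have $\|v-\hat v\|\le2\|J\hat v\|\le8n^{-9}$. Hence
\[
\|Q^TVQ-\hat Q^TG(\hat v)\hat Q\|_F\le20n^{-8},
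\]
and both matrices have norm at most $2n$. Furthermore $\|w\|_\infty\le n$ and $\sum_\al p_\al\le2N+2\Psi(p)\le2n^2$. Replacing $(\hat w,\hat Q,\hat v)$ by $(w,Q,v)$ therefore changes each side of the above inequality by $O(n^{-6})$. By (\ref{eq:cert}),
\[
\sum_{\al\notin Z'}w_\al V_\al^2\le-1/2.
\]

Since $Jv=0$, the diagonal of $Q^TVQ$ and the coordinates $V_\al$ with $\al\in Z'$ vanish exactly. If $a_\al=0$, then $(\Delta y)_\al=x_\al\ge0$, so $\al\in Z'$. We may thus put $\Omega_\al:=V_\al/a_\al$ off $Z'$ and $\Omega_\al:=0$ on $Z'$. Off $Z'$ we have $(\Delta u)_\al/a_\al\le w_\al$, because $\Delta u<0$ on $Z\setminus Z'$. Now (\ref{eq:q}) and (\ref{eq:y}) yield
\[
q(V,\Omega)=\sum_{\al\notin Z'}\frac{x_\al-a_\al}{a_\al}V_\al^2\le\|y^\circ\|\sum_{\al\notin Z'}w_\al V_\al^2\le-\frac{\|H\|_F}{12\sqrt n}.
\]
If $a\ge\tau$, then $\|V\|_F^2+\|\Omega\|_F^2\le8n^2/\tau^2$, and the eigenvalue bound follows. \hfill$\Box$

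\medskip
The direction found in Step 5 satisfies $V=[\Omega,Y]$. It lies in the kernel of the Gauss-Newton operator of \cite{YBJZ18}, so the Gauss-Newton model does not see the descent that it provides.

\subsection{Solvability condition}
In this section, we show that the defect also limits which spectra can be attained. Let $\cs_l$ be the set of ordered spectra of the matrices in $\spn\{I,A_1,\ldots,A_l\}$.

\begin{theorem}\label{thm:cone}
There is an absolute constant $C_1$ such that, for $n\ge n_0$ and $1\le l\le n^2/4$, with probability at least $1-e^{-cn}$,
\[
\cs_l\subset\ck\big(C_1(n+l\log(n^2/l))\big),
\]
and, if $l\ge n+n^{0.998}$,
\[
\ck\big((l-n-n^{0.998})/C_0\big)\subset\cs_l.
\]
In particular, $\ck(cl)\subset\cs_l\subset\ck(Cl\log(n^2/l))$ when $l\ge2n$.
\end{theorem}
\begin{proof}
The second inclusion is Theorem \ref{thm:gc} with $B=0$. For the first, fix a unit vector $v$. The ordered spectrum $\la$ of $G(v)$ has density proportional to $e^{-\|\la\|^2/2}\prod_\al x_\al$, where $x=\Delta\la$ \cite[\S2.5]{AGZ10}. By (\ref{eq:st}), this is proportional to $e^{-U(\la)}$ with
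\BE\label{eq:U}
U(\la):=\frac12\|\la-z\|^2+\sum_\al\Big(\frac{x_\al}{b_\al}-1-\log\frac{x_\al}{b_\al}\Big).
\EE
We put $U=\infty$ unless $x>0$. Since $r-1-\log r\ge(\sqrt r-1)^2$, we have $U\ge\ce$. The function $U$ is convex and $U(z)=0$, so $U(z+2\xi)\ge2U(z+\xi)$. Therefore $\int e^{-U/2}\le2^n\int e^{-U}$, and Markov's inequality gives
\BE\label{eq:tail}
{\mathbb P}\{\ce(\la)\ge r\}\le2^ne^{-r/2}.
\EE

Let $\varepsilon:=(l/n^2)^2$, and take an $\varepsilon$-net of the unit sphere of $\R^l$ with at most $(3/\varepsilon)^l\le(n^2/l)^{3l}$ points. By (\ref{eq:tail}), with probability at least $1-e^{-n}$ we have $\ce\le4n+6l\log(n^2/l)$ at all net points. By (G2), the norm of $G$ is at most $2n$ with probability at least $1-e^{-cn^2}$.

On these events, the spectra $\la$ and $\la'$ at a unit vector and at its nearest net point have norm at most $2n$ and differ by at most $2n\varepsilon$. By (\ref{eq:sturm}), $\sum_\al b_\al^{-2/3}\le Cn^{5/3}$. Hence (\ref{eq:E}) and H\"older's inequality give
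\[
|\ce(\la)-\ce(\la')|\le4n^2\varepsilon+2\|\Delta(\la-\la')\|^{1/2}\Big(\sum_\al b_\al^{-2/3}\Big)^{3/4}\le Cn^2\sqrt\varepsilon=Cl.
\]
Since $D\le\ce$, and $D$ is invariant under shifts and positive scalings, the first inclusion follows.
\end{proof}

This has a consequence for partial data that need not be attainable. Write
\[
f_l^*(\sigma):=\inf_{\nu\in\cs_l}\frac12\sum_{i=1}^m(\nu_{\sigma_i}-\la_i^*)^2
\]
for the optimal value of the LSIEP I with fixed $\sigma$ over $\spn\{I,A_1,\ldots,A_l\}$.

\begin{corollary}\label{cor:ls}
Let $n\ge n_0$, $n\le l'\le n^2/4$ and $u:=2C_1l'\log(n^2/l')$. Suppose that $2n+C_0u\le l\le n^2/4$. With probability at least $1-e^{-cn}$, for all $m\le n$, all data $\la_1^*\le\cdots\le\la_m^*$ and all $\sigma$,
\[
f_l^*(\sigma)\le\inf_{\nu\in\ck(u)}\frac12\sum_{i=1}^m(\nu_{\sigma_i}-\la_i^*)^2\le f_{l'}^*(\sigma).
\]
\end{corollary}
\begin{proof}
Theorem \ref{thm:cone}, applied to $l'$ and to $l$, gives $\cs_{l'}\subset\ck(u)\subset\cs_l$.
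\end{proof}

For fixed $\sigma$, for instance when the $m$ smallest eigenvalues are prescribed, the middle problem is a convex program in $n$ variables that does not involve the matrices. Each of its nonconstant feasible points is admissible for the larger family. Solving it and then applying Algorithm \ref{alg} thus matches, to any given accuracy, the global optimum for $l'$ parameters with $O(l'\log n)$ parameters.

\section{Examples}\label{sec4}
In this section, we evaluate condition (\ref{eq:adm}) in three cases. The first two show that it is sharp, by comparison with the following standard dimension count.

\begin{lemma}\label{lem:dim}
Let $\la^*\in\R^n$ be fixed and nonconstant, with an entry of multiplicity $r\ge1$. If $l+1<n+r(r-1)/2$, then almost surely $\la^*\notin\cs_l$.
\end{lemma}
\begin{proof}
The matrices with spectrum $\la^*$ form a submanifold of codimension at least $n+r(r-1)/2$. The map $(G,v,v_0)\mapsto G(v)+v_0I$ is a submersion where $v\ne0$, and $v=0$ gives only constant spectra. The preimage of the submanifold thus has smaller dimension than the space of maps $G$. Its projection to that space is a null set.
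\end{proof}

\begin{example}\rm
Let $A_0=0$, let the family have a shift, and let $\la^*$ be fixed and nonconstant with $D(\la^*)=o(n)$. One such spectrum is $z$, for which $D=0$. For $l\le n-2$ there is almost surely no solution. For fixed $\varepsilon>0$, large $n$ and $(1+\varepsilon)n\le l\le n^2/4$, every local minimizer is a solution with probability at least $1-e^{-cn}$.
\end{example}

\begin{example}\rm
Let $2\le r\le n/4$, and obtain $\la^*$ from $z$ by replacing $r$ consecutive central zeros with one of them. By (\ref{eq:sturm}), each of these moves by at most $\pi r/\sqrt n$, so $\|\la^*-z\|^2\le Cr^2$. The pairs within the block contribute $r(r-1)/2$ to $\Psi(\Delta\la^*/b)$. There are at most $2\min\{d,r\}$ pairs with $j-i=d$ and exactly one index in the block, and each contributes at most $\chi(2r/d)$. Summing over $d$ gives $D(\la^*)\le\ce(\la^*)\le Cr^2$. By Lemma \ref{lem:dim}, this spectrum needs $l\ge n-1+cD(\la^*)$. So the term $C_0D$ in (\ref{eq:adm}) has the correct order.
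\end{example}

\begin{example}\rm
Consider the random test problem of \cite{YBJZ18} with $m=n$, and take $Cn\le l\le n^2/4$. Here $A_0$ is an independent copy of $A_1$, the vector $\hat\bc$ is an independent standard Gaussian vector, and $\la^*$ is the spectrum of $A(\hat\bc)$. We condition on $A_0$ when applying Theorem \ref{thm:gc}. The matrix $(1+\|\hat\bc\|^2)^{-1/2}A(\hat\bc)$ is standard Gaussian. By (\ref{eq:tail}) and (G2), we have $D(\la^*)\le4n$, $s\le C/\sqrt l$ and $\|A_0\|_F\le n$ with probability at least $1-e^{-cn}$.

If the family has a shift, let $B$ be the traceless part of $sA_0$. Then $\|B\|_F\le Cn/\sqrt l\le\sqrt n/25$, and $\la^*$ is admissible.

Without a shift, let $v$ be the projection of $\hat\bc$ onto the line through $G^*(I)$. Then $A(v)$ and $A(\hat\bc)$ have the same trace, and $\|v\|$ is the modulus of a standard normal variable. The traceless part $B$ of $sA(v)$ satisfies $\|B\|_F\le Cn(1+\|v\|)/\sqrt l$. Thus $\la^*$ is admissible outside a further event of probability at most $2e^{-cl/n}$.

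The gaps are not too small either. Integration by parts with the density $e^{-U}$ of (\ref{eq:U}) gives
\[
n=\E\ip{\nabla U(\la)}{\la-z}\ge\E\sum_\al\Big(\frac{x_\al}{b_\al}+\frac{b_\al}{x_\al}-2\Big).
\]
Hence $x\ge n^{-3}b$ with probability $1-O(n^{-2})$, and Theorem \ref{thm:rate} applies with $\tau=n^{-4}$. Outside the exceptional events just listed, Algorithm \ref{alg} reaches residual $\varepsilon$ from any starting point in $n^{O(1)}\log(n/\varepsilon)$ iterations.
\end{example}

\section{Conclusions}\label{sec5}
For large Gaussian families with a shift and $l\le n^2/4$, the Hermite defect bounds the number of parameters beyond which a fully prescribed spectrum has no spurious local minima. For $l\ge2n$ it also describes the attainable spectra up to the factor $\log(n^2/l)$. We have not determined whether this factor is necessary. The constant $n_0$ and the exponents in Theorem \ref{thm:rate} were not optimized and are far from practical values. The local minima of the problem with $m<n$, and of structured families such as those from Sturm-Liouville problems, remain to be studied.

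\end{document}
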